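\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{remark}{\bf Remark}
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{assumption}{\bf Assumption}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{corollary}{\bf Corollary}[section]

\newcommand{\Real}{\mathbb R}
\newcommand{\Tran}{\mathrm T}
\newcommand{\ii}{\mathrm i}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Barrier-Based Safety-Critical Control Can Need a Doubly Exponential Barrier Parameter to Recover the CBF-QP Closed Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prediction-correction safety filters replace the control barrier function quadratic program (CBF-QP) by a logarithmic barrier problem. With $p$ constraints and barrier parameter $c$, its solution is $p/c$-suboptimal at every state. This paper studies how far that guarantee extends to the closed loop, for smooth and strictly feasible problems whose barrier solution is tracked exactly. Under global Lipschitz conditions, the worst-case error of the accumulated cost on a fixed horizon has the sharp order $\sqrt{p/c}$, and fast enough exponential growth of $c$ recovers an exact trajectory. The main result concerns a planar integrator and two walls that periodically align. Its exact closed loop has unique solutions, and an open set of them converges to an unstable equilibrium. Yet every barrier trajectory ends at a fixed distance from that equilibrium unless $c(t)$ grows doubly exponentially. The threshold, $\ln c(t)$ of order $(5/3)^{t/\pi}$, is sharp. Two further examples have exact loops without uniqueness. In the first, the accumulated cost has no limit as $c\to\infty$ on an open set of initial states. In the second, for an open set of problem data, no controller whose cost is continuous in the initial state approximates the exact cost uniformly.
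\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{afety} filters based on control barrier functions (CBFs) modify a nominal input as little as possible subject to linear constraints \cite{ames}. Solving the resulting quadratic program (CBF-QP) at every instant can be costly. Wang \emph{et al.} \cite{wang} move the $p$ constraints into a logarithmic barrier of weight $1/c$, and follow the minimizer by the prediction-correction method of \cite{fazlyab}. The generated input converges exponentially to that minimizer, which is $p/c$-suboptimal. In their experiments, $c$ is either constant or grows exponentially in time.

\par The bound $p/c$ compares two inputs at the same state. Once applied, however, the two inputs produce different states. The performance reported in \cite[Table I]{wang} is the cost accumulated along each controller's own trajectory, and its improvement with $c$ is related there to the pointwise bound. This suggests two natural improvements of the theory. Is the accumulated cost also accurate to order $p/c$? Does an exponentially growing $c$ recover the closed-loop behavior of the CBF-QP? This paper shows that both answers are negative, and finds the exact growth of $c$ needed in a simple example.

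\par Pointwise errors of barrier approximations are well understood \cite{boyd,fazlyab,pfrommer}. Other works construct smooth or Lipschitz substitutes for the CBF-QP \cite{cohen,agrawal}, or prove safety when a fast optimizer runs in the loop \cite{digregorio}. The closest work is that of Mestres, Allibhoy, and Cort\'es \cite{mestres}. Starting from Robinson's example of a non-Lipschitz QP solution \cite{robinson}, they show that strict feasibility gives existence, but not uniqueness, of closed-loop solutions. Non-uniqueness alone does not decide whether the barrier trajectories converge, and it does not apply to problems whose solutions are unique. For general rough vector fields, it is known that regularization can fail to select a solution \cite{ciampa}, and that the selection can depend periodically on the logarithm of the regularization scale \cite{drivas}. The idea of rotation near a singular point is borrowed from those works. Here, the vector field has to come from a CBF-QP, and its regularization is prescribed by the barrier.

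\par The contributions are as follows. All problems are smooth and strictly feasible. Unless stated otherwise, the barrier minimizer is tracked without error.
\begin{enumerate}
\item Under global Lipschitz conditions, the worst-case error of the accumulated cost on a fixed horizon has order $\sqrt{p/c}$, and a fast exponential schedule recovers an exact trajectory. The upper bounds use standard arguments and serve as a baseline.
\item For a planar integrator with two time-varying or fixed linear CBFs, a sharp doubly exponential threshold for $c(t)$ is proven. The exact loop has unique solutions and an equilibrium that attracts from one side. Below the threshold, no barrier trajectory approaches it. For exponential schedules, this extends to both laws of \cite{wang} with any strictly feasible initial input, when the correction rate exceeds the CBF gain and the growth rate of $c$.
\item With two inputs, one CBF, one input bound, and polynomial data, the accumulated cost can be asymptotically periodic in $\ln c$ on an open set of initial states. A weaker obstruction, to approximation that is uniform in the initial state, persists under small perturbations of the data. Both examples rely on non-uniqueness in the exact loop.
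\end{enumerate}

\par \emph{Notations.} The Euclidean norm and its induced matrix norm are written as $\norm{\cdot}$, and $a_+=\max\{a,0\}$. The Lie derivative of $h$ along $f$ is $L_fh$. The imaginary unit is $\ii$, and $\bar\zeta$ is the conjugate of $\zeta\in\mathbb C$. The data may depend on time, which amounts to adding a clock state. This argument is usually suppressed, and initial states are given at $t=0$.

\section{Problem Formulation}
Consider the control affine system
\begin{equation}
\dot x=f(x)+g(x)u,\quad x\in\Real^n,\ u\in\Real^m, \label{plant}
\end{equation}
with nominal input $u_{ref}(x)$ and objective $f_0(u,x)=\norm{u-u_{ref}(x)}^2$.

\subsection{CBF-QP and Barrier Approximation}
The input is subject to constraints $s_i(u,x)\ge0$, $i=1,\dots,p$, which are affine in $u$. Each is either an input bound or a CBF condition $s_i=\dot h_i+\alpha h_i$, where $\alpha>0$ and $\dot h_i$ is taken along \eqref{plant}. A state is safe if all $h_i\ge0$. The exact filter $u^*(x)$ minimizes $f_0$ under these constraints.

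\begin{assumption}[Smoothness and Strict Feasibility]\label{assump}
The functions $f,g,h_i,u_{ref}$ are smooth. At every state, some input makes all $s_i$ positive.
\end{assumption}

\par The barrier filter $u_c(x)$ is the minimizer of
\begin{equation}
f_u(u,x,c)=f_0(u,x)-\frac1c\sum_{i=1}^p\ln s_i(u,x). \label{barrier}
\end{equation}
It is smooth by the implicit function theorem. The following bounds are standard; see \cite[Sec.~11.2]{boyd} and \cite[Thm.~4.3]{pfrommer}.

\begin{lemma}[Pointwise Suboptimality]\label{lem_point}
Under Assumption \ref{assump}, at every state,
\begin{equation*}
0\le f_0(u_c,x)-f_0(u^*,x)\le\frac pc,\qquad \norm{u_c-u^*}\le\sqrt{\frac{p}{2c}}.
\end{equation*}
In particular, $u^*$ is continuous.
\end{lemma}

\subsection{Prediction-Correction Laws and Closed-Loop Performance}
A \emph{schedule} is a nondecreasing $C^1$ function $c:[0,\infty)\to[1/2,\infty)$. Let $\sigma=\nabla_uf_u$ and $H=\nabla_{uu}f_u$. Let $\nabla_{ut}f_u$ be the rate of change of $\sigma$ caused by $x$, $t$, and $c$. The two laws of \cite{wang} are
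\begin{align}
\text{Gradient: }\ \dot u&=-\gamma\sigma-H^{-1}\nabla_{ut}f_u, \label{gradlaw}\\
\text{Newton: }\ \dot u&=-H^{-1}\left(\gamma\sigma+\nabla_{ut}f_u\right). \label{newtlaw}
\end{align}
They give $\dot\sigma=-\gamma H\sigma$ and $\dot\sigma=-\gamma\sigma$, respectively. Hence
\begin{equation}
\norm{\sigma(t)}\le\norm{\sigma(0)}e^{-\hat\gamma t}, \label{residual}
\end{equation}
where $\hat\gamma=2\gamma$ for \eqref{gradlaw} and $\hat\gamma=\gamma$ for \eqref{newtlaw}. If $\sigma(0)=0$, both laws generate exactly $u=u_{c(t)}(x)$, whatever the gain.

\begin{definition}[Closed Loops and Cost]
The \emph{exact loop} is \eqref{plant} with $u=u^*(x)$, and the \emph{barrier loop} is \eqref{plant} with $u=u_{c(t)}(x)$. Their solutions are denoted by $x^*$ and $x_c$. The accumulated cost of a trajectory is
\begin{equation*}
J(T)=\int_0^Tf_0(u(t),x(t))\,dt,
\end{equation*}
written as $J^*(T)$ and $J_c(T)$ for the two loops.
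\end{definition}

\begin{remark}
Both loops satisfy $\dot h_i+\alpha h_i\ge0$, so they are safe from safe initial states. The results below concern performance. They do not contradict the tracking or safety theorems of \cite{wang}.
\end{remark}

\section{Main Results}
\subsection{Lipschitz Filters}
The regular case is considered first. All proofs are collected in the Appendix.

\begin{theorem}\label{thm_lip}
Let Assumption \ref{assump} hold and $\norm{g}\le b_g$. Suppose that $f+gu^*$ and $u^*-u_{ref}$ are $L$-Lipschitz in $x$ on $\Real^n$, with $L>0$. Write $\epsilon_c=\sqrt{p/(2c)}$.
\begin{enumerate}
\item For constant $c$ and a common initial state,
\begin{gather*}
\norm{x_c(t)-x^*(t)}\le b_gL^{-1}e^{Lt}\epsilon_c,\\
\big|\sqrt{J_c(T)}-\sqrt{J^*(T)}\big|\le\sqrt T\,(1+b_ge^{LT})\,\epsilon_c .
\end{gather*}
\item If $c(t)=c_0e^{\kappa t}$ with $\kappa>2L$, then for each barrier trajectory there is a solution $\tilde x$ of the exact loop with
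\begin{equation*}
\norm{x_c(t)-\tilde x(t)}\le\frac{b_g\,\epsilon_{c(t)}}{\kappa/2-L},\quad t\ge0.
\end{equation*}
\item For every $p\ge2$, Example 1 in Section \ref{sec_examples} satisfies the hypotheses with $L=2$ and $b_g=1$. From each of its safe initial states, for constant $c$ and $T\ge1$,
\begin{equation*}
J_c(T)-J^*(T)\ge(T-1)\sqrt{2(p-1)/c}.
\end{equation*}
\end{enumerate}
\end{theorem}

\par Thus closing the loop turns the order $p/c$ into $\sqrt{p/c}$. Part 2 nevertheless supports the use of exponential schedules. Suppose that all exact trajectories starting near $x(0)$ converge to one point. Then so does the barrier trajectory, once $c_0$ and $\kappa$ are large. That point does not have to be stable.

\subsection{A Doubly Exponential Threshold}
Consider the planar integrator with a proportional nominal controller, as in the first experiment of \cite{wang}, and two linear CBFs:
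\begin{equation}
\begin{gathered}
\dot x=u,\quad u_{ref}=\alpha(x_d-x),\quad x_d=[0,1/\alpha]^\Tran,\\
h_1=-x_2,\qquad h_2=x_1\sin^2t-x_2 .
\end{gathered}\label{walls}
\end{equation}
Here $\alpha>0$ is arbitrary and is also the CBF gain. The first wall is fixed. The second is hinged at the origin and aligns with the first at the times $k\pi$. The target lies behind the walls, and the safe point closest to it is always the origin. Assumption \ref{assump} holds, since decreasing $u_2$ increases both slacks. Define
\begin{equation*}
\lambda=\frac1\pi\ln\frac53,\qquad d=\frac14e^{-4\pi\alpha}.
\end{equation*}

\begin{theorem}\label{thm_main}
The following statements hold for system \eqref{walls}.
\begin{enumerate}
\item The exact loop has a unique solution on $[0,\infty)$ from every initial state. If $x_1(0)\le0$, then $x^*(t)\to0$ and $J^*(T)=T+O(1)$ as $T\to\infty$.
\item Suppose that the schedule satisfies
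\begin{equation}
\liminf_{t\to\infty}e^{-\lambda t}\ln c(t)=0. \label{slow}
\end{equation}
Then, from every initial state, the barrier loop has $x_1(t)\ge d$ for all large $t$, and
\begin{equation}
\liminf_{T\to\infty}\frac{J_c(T)}{T}\ge1+\frac{d^2}{16}. \label{costgap}
\end{equation}
\item For constant $c\ge3$, the barrier loop has $x_1(t)\ge d$ for all $t\ge(2/\lambda)\ln\ln c+C$, where $C$ depends only on $\alpha$ and $x_1(0)$.
\item Let $x_1(0)<0$. There is $K>0$, depending only on $\alpha$ and $x_1(0)$, with the following property. If
\begin{equation}
\ln c(t)\ge Ke^{\lambda t} \label{fast}
\end{equation}
on $[0,T]$, then the barrier loop has $x_1<0$ on $[0,T]$. If \eqref{fast} holds for all $t\ge0$, then $x_c(t)\to0$ and $J_c(T)=T+O(1)$.
\end{enumerate}
\end{theorem}

\par Every exponential schedule satisfies \eqref{slow}. If its rate is positive, then $u_c-u^*$ decays exponentially along the barrier trajectory, and yet the losses in position and average cost do not depend on $c_0$ or $\kappa$. Parts 2 and 4 show that the order $e^{\lambda t}$ for $\ln c(t)$ is exact. For constant $c$ and $x_1(0)<0$, parts 3 and 4 show that $x_1$ reaches $d$ after a time of order $\ln\ln c$. Under the hypotheses of Theorem \ref{thm_lip}, a fixed separation takes a time of order at least $\ln c$.

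\par The failure does not require starting at the barrier minimizer.

\begin{corollary}\label{cor_laws}
Let system \eqref{walls} be controlled by \eqref{gradlaw} or \eqref{newtlaw}, with a schedule $c(t)=c_0e^{\kappa t}$, $\kappa\ge0$, and with $\hat\gamma>\max\{\alpha,\kappa\}$. For every initial state and every strictly feasible initial input, $x_1(t)\ge d$ for all large $t$, and the accumulated cost satisfies \eqref{costgap}.
\end{corollary}

\par The condition $\hat\gamma>\alpha$ is part of the safety criterion in \cite{wang}, and the gains in its experiments also satisfy $\hat\gamma>\kappa$.

\begin{remark}[Origin of the Exponent]
While both constraints are active, $h_2-h_1=x_1\sin^2t$ must decay exactly as $e^{-\alpha t}$. A small offset $x_1=z>0$ therefore grows like $z/\tau^2$, where $\tau$ is the time left before the walls align. This needs a speed of order $z/\tau^3$, whereas the filter supplies at most order $\tau^2$. The growth stops at $\tau\approx z^{1/5}$ and leaves an offset of order $z^{3/5}$. When the walls separate, the reverse process shrinks a negative offset to order $|z|^{5/3}$. The barrier always pushes $x_1$ to the right, so its weight has to vanish as fast as these iterated powers.
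\end{remark}

\begin{remark}[Scope of the Example]
The origin attracts the half-plane $x_1\le0$ but is not Lyapunov stable, so disturbances can also defeat the exact filter. Instability alone does not explain Theorem \ref{thm_main}, because Theorem \ref{thm_lip} allows it. The cause is the loss of Lipschitz continuity when the constraint normals align.
\end{remark}

\subsection{Loss of Convergence on a Fixed Horizon}
If the exact solution is unique and exists on $[0,T]$, then $x_c\to x^*$ there, by Lemma \ref{lem_point} and the Arzel\`a--Ascoli theorem. Otherwise, one might expect the barrier to select one exact solution, as a central path selects one solution of a degenerate linear program. This fails even for polynomial data.

\begin{theorem}\label{thm_osc}
Example 2 in Section \ref{sec_examples} has three states, two inputs, one linear CBF, one input bound, and data polynomial in $(x,t)$. It satisfies Assumption \ref{assump}. From each state in a nonempty open set of safe initial states, the barrier loops with constant $c$ satisfy
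\begin{equation*}
J_c(2)=\Pi(\ln c)+o(1),\quad c\to\infty,
\end{equation*}
where $\Pi$ is a nonconstant continuous $2\pi$-periodic function that depends on the initial state. The final state $x_c(2)$ has no limit either.
\end{theorem}

\par The preceding examples use special data. The last result survives perturbation and is not limited to barrier filters. In exchange, the unfavorable initial state depends on the controller.

\begin{theorem}\label{thm_robust}
For Example 3 in Section \ref{sec_examples}, there are $T>0$, an open ball $\mathcal B$, and a neighborhood of the data $(f,g,h,u_{ref})$ in the $C^3$ norm on a compact set, with the following property. Take any smooth time-invariant data in this neighborhood, with the same input bound. Take any controller whose cost $J(T)$ is defined and continuous as a function of $x(0)\in\mathcal B$. Then there is a safe $x(0)\in\mathcal B$ from which the exact loop has a unique solution on $[0,T]$ and
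\begin{equation*}
|J(T)-J^*(T)|\ge T^3/10 .
\end{equation*}
\end{theorem}

\par Provided that their solutions exist on $[0,T]$, this covers barrier loops with any schedule, all locally Lipschitz feedbacks, and the exact filter under zero-order hold with any fixed sampling period.

\begin{remark}[Size of the Examples]
Theorems \ref{thm_main}--\ref{thm_robust} use $m=p=2$. These are the smallest values for which $u^*$ can fail to be locally Lipschitz under Assumption \ref{assump}. For $m=1$, see \cite[Prop.~3.3]{mestres}. For $p=1$, strict feasibility makes the normal of an active constraint nonzero, and the formula for projection onto a half-space applies.
\end{remark}

\section{Examples}\label{sec_examples}
This section specifies the remaining systems. They are treated analytically, and no claim relies on simulation.

\par \emph{Example 1.} Let $\dot x=u\in\Real^p$, $h_i=-x_i$, and $\alpha=1$. With $e_p$ the last coordinate vector, set
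\begin{equation*}
u_{ref}=-x+(1+y)e_p,\qquad y=-\frac{x_1+\dots+x_{p-1}}{\sqrt{p-1}} .
\end{equation*}
The first $p-1$ constraints are active with zero multipliers. The barrier shifts each corresponding input by $(2c)^{-1/2}$, at an immediate cost of only $1/(2c)$. The state integrates these shifts, and the last constraint turns them into a first-order loss.

\par \emph{Example 2.} Let $\tau=t-1$ and
\begin{equation}
\begin{aligned}
\dot x_1&=x_2,\qquad \dot x_2=u_1-\tau^2/2,\\
\dot x_3&=-x_3+29x_1-9\tau x_2-\tau^4/2+\tau^2u_1-u_2 .
\end{aligned}\label{ex2}
\end{equation}
Take $h=x_3$, $\alpha=1$, $u_{ref}=[0,1]^\Tran$, and the input bound $u_2\le0$. Decreasing $u_2$ increases both slacks, so Assumption \ref{assump} holds. When both constraints are active, the exact loop gives
\begin{equation*}
\tau^2\ddot x_1=9\tau\dot x_1-29x_1,
\end{equation*}
with solutions $\re(\zeta|\tau|^{5+2\ii})$, $\zeta\in\mathbb C$. They spiral into the origin as $\tau\uparrow0$ and can leave with any small value of $\zeta$. The barrier cuts off the spiral at $|\tau|\approx c^{-1/4}$, so the outgoing phase depends on $\ln c$.

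\par \emph{Example 3.} Keep $\alpha$, $u_{ref}$, and the input bound from Example 2. Take $h=x_4$ and
\begin{equation}
\begin{gathered}
\dot x_1=\dot x_2=1,\qquad \dot x_3=x_2-4u_1,\\
\dot x_4=-x_4+x_3+x_1u_1-u_2 .
\end{gathered}\label{ex3}
\end{equation}
Two exact solutions leave $x^\circ=[0,0,0,1]^\Tran$. Only the input bound is active along one, and only the CBF constraint along the other. Each is tangent to the boundary of its own region, as at a two-fold point of a piecewise smooth system \cite{filippov}. Such a point is fixed by three independent equations, so it persists under perturbation.

\section{Conclusion}
The pointwise bound $p/c$ does not extend to the closed loop, even when the barrier minimizer is tracked perfectly. Under Lipschitz conditions, the right order is $\sqrt{p/c}$ and exponential schedules suffice. Without them, a planar integrator with unique exact solutions can need a doubly exponential schedule. Without uniqueness, the accumulated cost can fail to converge at all.

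\par Closed-loop rates for prediction-correction filters therefore need a regularity condition beyond strict feasibility. Two questions are left open. One is whether analytic data and a unique exact solution always give some power of $1/c$ as the rate on a fixed horizon. The other is whether convergence holds from almost every initial state for generic data.

\appendices
\section{Detailed Formulation of the Two-Constraint Program}
Systems \eqref{walls}, \eqref{ex2}, and \eqref{ex3} all lead to the program
\begin{equation}
\begin{gathered}
\min_{w\in\Real^2}\ w_1^2+(w_2-1)^2\\
s.t.\ \ s_1=-w_2\ge0,\quad s_2=\beta+\delta w_1-w_2\ge0 .
\end{gathered}\label{gadget}
\end{equation}
Put $b=(-\beta)_+$ and $\mu=1/(2c)\le1$. At a strictly feasible $w$, let $\theta=\mu/s_2$ and $\theta'=\mu/s_1$. The gradient $\sigma$ of \eqref{barrier} then satisfies
\begin{equation}
w_1=\delta\theta+\frac{\sigma_1}2,\qquad \theta+\theta'=1+s_1+\frac{\sigma_2}2 . \label{station}
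\end{equation}

\begin{lemma}\label{lem_gadget}
Let $0\le\delta\le1$.
\begin{enumerate}
\item The optimal value of \eqref{gadget} lies in $[1,(1+b)^2]$, and $|w_2^*|\le b$. If $\delta=0$, then $w_1^*=0$. Otherwise,
\begin{equation}
w_1^*=\min\left\{\frac b\delta,\ \frac{\delta(1+b)}{1+\delta^2}\right\}. \label{exact}
\end{equation}
\item Let $w$ be strictly feasible, and put $v=w_1+\norm{\sigma}/2$. Then $v\ge\delta\theta$. If $\norm{\sigma}\le\mu$, then also
\begin{align}
v&\ge\min\{b/\delta,\ \delta/2\}&&\text{if }\delta>0, \label{push}\\
v&\ge\delta/(8c)&&\text{if }|\beta|\le1. \label{bias}
\end{align}
\end{enumerate}
\end{lemma}

\par \emph{Proof.} The optimality conditions of \eqref{gadget} are \eqref{station} with $\sigma=0$ and with multipliers $\theta,\theta'\ge0$ such that $\theta s_2=\theta's_1=0$. For $b=0$, they hold at $w=0$ with $\theta=0$. For $0<b\le\delta^2$, they hold at $w=[b/\delta,0]^\Tran$ with $\theta=b/\delta^2$. For $b>\delta^2$, they hold at $w=[\delta\theta,1-\theta]^\Tran$ with $\theta=(1+b)/(1+\delta^2)$. Since $[0,-b]^\Tran$ is feasible, part 1 follows.

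\par In part 2, $v\ge\delta\theta$ follows from \eqref{station}. This gives \eqref{push} and \eqref{bias} when $\theta\ge1/2$. Let $\theta<1/2$. If also $\theta'<1/2$, then $s_1>2\mu$, and \eqref{station} gives $\theta+\theta'>1$, a contradiction. Hence $s_1\le2\mu<s_2$, so $\beta+\delta w_1=s_2-s_1>0$. Together with $v\ge\max\{w_1,0\}$, this proves \eqref{push}. Moreover, $w_1\le1$. If $|\beta|\le1$, then $s_2=\beta+\delta w_1+s_1\le4$ and $\theta\ge\mu/4$, which proves \eqref{bias}.

\section{Proofs of Main Results}
\subsection{Proofs of Lemma \ref{lem_point} and Theorem \ref{thm_lip}}
\par \emph{Proof of Lemma \ref{lem_point}.} Stationarity of $u_c$ gives
\begin{equation*}
\nabla_uf_0(u_c)^\Tran(u_c-u^*)=\frac1c\sum_{i=1}^p\frac{s_i(u_c)-s_i(u^*)}{s_i(u_c)}\le\frac pc .
\end{equation*}
Convexity gives the first bound. Subtracting $\nabla_uf_0(u^*)^\Tran(u_c-u^*)\ge0$ gives $2\norm{u_c-u^*}^2\le p/c$. Thus $u^*$ is a uniform limit of continuous functions.

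\par \emph{Proof of Theorem \ref{thm_lip}.} By Lemma \ref{lem_point}, the barrier loop is the exact loop with an additive error of norm at most $b_g\epsilon_{c(t)}$. Gronwall's inequality gives the first estimate in part 1. The signals $u-u_{ref}$ of the two loops then differ by at most $\epsilon_c+L\norm{x_c-x^*}$. The triangle inequality in $L^2(0,T)$ gives the second estimate.

\par Part 2 is the asymptotic phase argument; see \cite{benaim}. Let $\tilde x_T$ solve the exact loop with $\tilde x_T(T)=x_c(T)$. Gronwall's inequality in reversed time gives, for $t\le T$,
\begin{equation*}
\norm{x_c(t)-\tilde x_T(t)}\le b_g\int_t^Te^{L(s-t)}\epsilon_{c(s)}\,ds\le\frac{b_g\,\epsilon_{c(t)}}{\kappa/2-L}.
\end{equation*}
The points $\tilde x_T(0)$ are bounded, so they converge along some sequence $T\to\infty$. The exact solution from the limit point has the required property.

\par For part 3, put $w=u+x$ in Example 1. The constraints become $w\le0$, and $f_0=\norm{w-(1+y)e_p}^2$. Hence $w^*=\min\{0,1+y\}e_p$, which gives the stated Lipschitz constant. From a safe state, the exact loop has $y^*(t)=y(0)e^{-t}\ge0$ and $f_0=(1+y^*)^2$. The barrier problem is separable and gives $w_i=-(2c)^{-1/2}$ for $i<p$. Therefore
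\begin{equation*}
y_c(t)=y^*(t)+(1-e^{-t})\sqrt{(p-1)/(2c)} .
\end{equation*}
Since $w_p<0$, the barrier loop has $f_0\ge(1+y_c)^2\ge(1+y^*)^2+2(y_c-y^*)$. Integration completes the proof.

\subsection{Proof of Theorem \ref{thm_main}}
Write $\delta=\sin^2t$ and $E=e^{\alpha\pi}$. The following lemma describes one period.

\begin{lemma}\label{lem_period}
Let $z\in C^1[0,\pi]$ satisfy $v\triangleq\dot z+\alpha z\ge0$.
\begin{enumerate}
\item Let $a\in(0,1]$. Suppose that $z<0$ on $[0,\pi]$, that $4|z(0)|\le1$, and that $v\ge\min\{a|\dot\delta z|/\delta,\delta/2\}$ on $(0,\pi/2]$. Then
\begin{equation*}
4|z(\pi)|\le(4|z(0)|)^{1+2a/3}.
\end{equation*}
\item Suppose that $z(0)>0$ and that $v\ge\min\{|\dot\delta z|/\delta,\delta/2\}$ on $[\pi/2,\pi)$. Then
\begin{equation*}
4z(\pi)\ge E^{-1}\min\{1,(4z(0))^{3/5}\}.
\end{equation*}
\end{enumerate}
\end{lemma}

\par \emph{Proof.} Let $N=e^{\alpha t}|z|\ge|z|$. Since $|\dot\delta|\le2\sin t$ on $(0,\pi)$,
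\begin{equation}
4N\le\sin^3t\quad\Longrightarrow\quad|\dot\delta z|/\delta\le\delta/2 . \label{zone}
\end{equation}

\par In part 1, $\dot N=-e^{\alpha t}v\le0$. Choose $t_1\in(0,\pi/2]$ with $\sin^3t_1=4N(0)$. On $[t_1,\pi/2]$, \eqref{zone} gives $\dot N\le-a\dot\delta N/\delta$, so $\delta^aN$ is nonincreasing. Thus $|z(\pi)|\le N(\pi/2)\le N(0)\sin^{2a}t_1$, as claimed.

\par In part 2, $z>0$ and $\dot N=e^{\alpha t}v\ge0$. This settles the case $4z(0)\ge1$. Otherwise, choose $t_2\in(\pi/2,\pi)$ with $\sin^5t_2=4z(0)$. Suppose that $4N(t_2)<\sin^3t_2$. Then \eqref{zone} applies on $[\pi/2,t_2]$ and gives $\dot N\ge-\dot\delta N/\delta$, so $\delta N$ is nondecreasing there. It follows that $4N(t_2)\ge4z(0)/\sin^2t_2=\sin^3t_2$, a contradiction. Therefore $4Ez(\pi)\ge4N(t_2)\ge(4z(0))^{3/5}$.

\par \emph{Proof of Theorem \ref{thm_main}.} Put $w=u+\alpha x$ and $z=x_1$. The CBF-QP of \eqref{walls} is \eqref{gadget} with $\beta=\dot\delta z$, so $b\le|\beta|\le|z|$. The dynamics are
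\begin{equation}
\dot z=-\alpha z+w_1,\qquad\dot x_2=-\alpha x_2+w_2 . \label{reduced}
\end{equation}
By Lemmas \ref{lem_point} and \ref{lem_gadget}, $w$ grows at most linearly in $|z|$ in both loops, so solutions exist for all $t\ge0$. Write $z_k=z(k\pi)$.

\par \emph{Part 1.} On $[k\pi,k\pi+\pi/2]$, one has $\dot\delta\ge0$, and $w_1^*$ is nonincreasing in $z$ by \eqref{exact}. This gives forward uniqueness of $z$ there. On $[k\pi+\pi/2,(k+1)\pi)$, $w_1^*$ is locally Lipschitz in $z$. Uniqueness extends to the right endpoint by continuity. The coordinate $x_2$ then solves a linear equation.

\par Since $z\equiv0$ is a solution, $z(0)\le0$ implies $z\le0$. As $w_1^*\ge0$, one has $|z(t)|\le|z(0)|e^{-\alpha t}$. The remaining claims follow from $|w_2^*|\le|z|$ and $1\le f_0\le(1+|z|)^2$.

\par \emph{Part 2.} In the barrier loop, $\sigma=0$ and $v=w_1=\delta\theta$. Hence $e^{\alpha t}z$ is strictly increasing. By \eqref{push}, the lower bounds on $v$ in Lemma \ref{lem_period} hold with $a=1$ on each period where $z$ has the corresponding sign. Choose $k_0\ge0$ with $4|z(0)|E^{-k_0}\le1/e$. If $z_k<0$, then $z<0$ on $[0,k\pi]$. Part 1 of that lemma therefore gives
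\begin{equation}
4z_k\ge-\exp\big(-(5/3)^{k-k_0}\big),\quad k\ge k_0 . \label{approach}
\end{equation}
If $|z|\le1$ on $[t,t+\pi]$, integration of \eqref{bias} gives
\begin{equation}
Ez(t+\pi)-z(t)\ge\frac{\pi}{16c(t+\pi)}\ge\frac1{8c(t+\pi)} . \label{kick}
\end{equation}

\par Suppose that $z$ never becomes positive. Then \eqref{approach} and \eqref{kick} imply
\begin{equation*}
\ln\big(2c((k+1)\pi)\big)\ge(5/3)^{k-k_0},\quad k\ge k_0 .
\end{equation*}
Since $c$ is nondecreasing and $e^{\lambda\pi}=5/3$, this contradicts \eqref{slow}. Thus $z_k>0$ for all large $k$.

\par For such $k$, put $\ell_k=(-\ln(4z_k))_+$. Part 2 of Lemma \ref{lem_period} gives $\ell_{k+1}\le\alpha\pi+\frac35\ell_k$, so
\begin{equation}
\ell_{k+j}\le\tfrac52\alpha\pi+(3/5)^j\ell_k . \label{escape}
\end{equation}
For all large $j$, the right side is at most $3\alpha\pi$. On the corresponding periods, $z\ge E^{-1}z_{k+j}\ge d$.

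\par Finally, $f_0\ge1+w_1^2$ because $w_2<0$. When $t$ lies in $[5\pi/8,3\pi/4]$ modulo $\pi$, one has $1/2\le\delta\le1$ and $-\dot\delta\ge1/\sqrt2$. For large such $t$, \eqref{push} gives $w_1\ge d/\sqrt2$. These times fill one eighth of each period, which proves \eqref{costgap}.

\par \emph{Part 3.} Let $k=k_0+\lceil\log_{5/3}\ln(4c)\rceil$. By \eqref{approach}, $4z_k\ge-1/(4c)$. On the next period, either $z>1$ at some time, so that $Ez_{k+1}\ge1$, or \eqref{kick} applies. In both cases $4Ez_{k+1}\ge1/(4c)$, so $\ell_{k+1}\le\alpha\pi+\ln(4c)$. By \eqref{escape}, $\ell$ stays below $3\alpha\pi$ after another $\log_{5/3}\ln c+O(1)$ periods. The total time is $(2/\lambda)\ln\ln c+O(1)$.

\par \emph{Part 4.} Let $R=|z(0)|$, and suppose that $z_k<0$. Measure time from $k\pi$, and put $N=e^{\alpha t}|z|$ and $\eta_k=Ec(k\pi)^{-1/2}$. As long as $z<0$ on this period, one has $|z|\le R$, and Lemma \ref{lem_point} with $p=2$ gives
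\begin{equation*}
\dot N\ge-e^{\alpha t}w_1^*-\eta_k .
\end{equation*}
Define $t_1\in(0,1)$ by $E(1+R)t_1^3=|z_k|$. Formula \eqref{exact} gives three estimates.
\begin{itemize}
\item On $[0,t_1]$, $w_1^*\le(1+R)t^2$, so $N\ge\frac23|z_k|-\eta_kt$.
\item On $[t_1,\pi/2]$, $w_1^*\le\dot\delta|z|/\delta$, so $\frac{d}{dt}(\delta N)\ge-\eta_k$.
\item On $[\pi/2,\pi]$, $w_1^*=0$, so $\dot N\ge-\eta_k$.
\end{itemize}
Combining them and using $\sin^2t_1\ge t_1^2/2$ yields
\begin{equation*}
N\ge\tfrac23|z_k|\sin^2t_1-\pi\eta_k\ge2\chi|z_k|^{5/3}-\pi\eta_k,
\end{equation*}
where $\chi=\frac16(E(1+R))^{-2/3}$. Consequently, if
\begin{equation}
\pi\eta_k\le\chi|z_k|^{5/3}, \label{small}
\end{equation}
then $z$ stays negative on the whole period, and $|z_{k+1}|\ge(\chi/E)|z_k|^{5/3}$.

\par Put $D=\frac32\ln(E/\chi)$ and $q_k=D-\ln|z_k|$. The last inequality reads $q_{k+1}\le\frac53q_k$. Condition \eqref{small} reads $\frac12\ln c(k\pi)\ge\frac53q_k+\ln\pi-D$. Since $D>\ln\pi$, it follows from $\ln c(k\pi)\ge\frac{10}3q_k$. Take $K=4\max\{q_0,1\}$. By induction, \eqref{fast} gives $q_k\le(K/4)(5/3)^k$ and \eqref{small} for every $k\pi\le T$. Hence $z<0$ on $[0,T]$.

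\par If \eqref{fast} always holds, then $|z(t)|\le Re^{-\alpha t}$. The bounds $|w_2|\le|z|+c^{-1/2}$ and $1\le f_0\le(1+|z|)^2+2/c$ complete the proof.

\subsection{Proof of Corollary \ref{cor_laws}}
\par \emph{Proof.} An input with residual $\sigma$ is the barrier minimizer for the nominal input $u_{ref}+\sigma/2$. It is thus a strictly feasible smooth function of $(x,t,c,\sigma)$. By strong convexity, it lies within $\norm{\sigma}/2$ of $u_c$. Together with \eqref{residual}, this shows that the solution exists for all $t\ge0$. Since $\hat\gamma>\kappa$, one has $\norm{\sigma}\le\mu$ for large $t$.

\par Using $\hat\gamma>\alpha$, define $\tilde z=z-\varrho$, where
\begin{equation*}
\varrho(t)=\frac12\int_t^\infty e^{\alpha(s-t)}\norm{\sigma(s)}\,ds=O(e^{-\hat\gamma t}).
\end{equation*}
Then $\dot{\tilde z}+\alpha\tilde z=w_1+\norm{\sigma}/2=v\ge\delta\theta$, so $e^{\alpha t}\tilde z$ is strictly increasing.

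\par Suppose that $\tilde z$ never becomes positive. Then $\tilde z<0$, and both $\tilde z$ and $z$ tend to zero. For large $t$, \eqref{bias} gives \eqref{kick} for $\tilde z$, and hence
\begin{equation}
|\tilde z(t)|\ge1/(8c(t+\pi)). \label{floor}
\end{equation}
It follows that $\varrho=o(|\tilde z|)$, so eventually $z\le\tilde z/2$. By \eqref{push}, part 1 of Lemma \ref{lem_period} applies to $\tilde z$ with $a=1/2$ on all late periods. Thus $\tilde z$ decays doubly exponentially, which contradicts \eqref{floor}.

\par Therefore $z\ge\tilde z>0$ for large $t$. By \eqref{push}, part 2 of Lemma \ref{lem_period} applies to $\tilde z$, and \eqref{escape} gives $z\ge\tilde z\ge d$ eventually. The cost estimate is unchanged, because $v-w_1\to0$.

\subsection{Proof of Theorem \ref{thm_osc}}
\par \emph{Proof.} Use $\tau\in[-1,1]$ as time, and put
\begin{gather*}
\xi=x_1,\quad \varepsilon=(4/c)^{1/4},\quad\rho=(\tau^4+\varepsilon^4)^{1/4},\\
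Z=\big[\xi/\rho^5,\ \dot\xi/\rho^4\big]^\Tran,\quad \phi_0=(9\tau\dot\xi-29\xi)/\rho^4 .
\end{gather*}
Throughout, $\varepsilon$ is small. The barrier loop is compared with the linear equation
\begin{equation}
\ddot\xi=\tau^2\phi_0 . \label{linear}
\end{equation}

\par \emph{Step 1: The linear equation.} With $s=\tau/\varepsilon$ and $\xi=\varepsilon^5X(s)$, equation \eqref{linear} becomes
\begin{equation}
(s^4+1)X''=s^2(9sX'-29X). \label{inner}
\end{equation}
It is regular on the real line and invariant under $s\mapsto-s$. Infinity is a regular singular point, with growth exponents $r=5+2\ii$ and $\bar r$. These do not differ by an integer. The Frobenius method \cite[Ch.~4]{coddington} therefore gives a solution on $\Real$ with
\begin{equation*}
X=s^r(1+O(s^{-4})),\quad X'=rs^{r-1}(1+O(s^{-4}))
\end{equation*}
as $s\to+\infty$. The solutions $X$ and $\bar X$ are independent, so there are constants $\Gamma_1,\Gamma_2$ with
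\begin{equation}
X(-s)=\Gamma_1X(s)+\Gamma_2\overline{X(s)} . \label{connect}
\end{equation}
By \eqref{connect}, the Wronskian of $X(-s)$ and its conjugate is $|\Gamma_1|^2-|\Gamma_2|^2$ times that of $X$ and $\bar X$. At $s=0$, these two Wronskians are opposite and nonzero. Hence
\begin{equation}
|\Gamma_2|^2=1+|\Gamma_1|^2\ge1 . \label{reflect}
\end{equation}

\par The vector $Z$ associated with $X$ depends only on $s$. It equals $s^{2\ii}[1,r]^\Tran+o(1)$ as $s\to+\infty$. Thus the fundamental matrix $[Z,\bar Z]$ and its inverse are bounded for $s\ge0$. By symmetry, all transition matrices of \eqref{linear} in the variable $Z$ are bounded by a constant independent of $\varepsilon$.

\par \emph{Step 2: The barrier loop.} The CBF-QP of \eqref{ex2} is \eqref{gadget} with $w=u$, $\delta=\tau^2$, and $\beta=-\rho^4\phi_0-\tau^4/2$. Write $\theta=1/2+\phi$. By \eqref{station} with $\sigma=0$, the barrier loop satisfies $\ddot\xi=\tau^2\phi$, where
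\begin{gather}
\tau^4\phi+s_1-s_2=\rho^4\phi_0, \label{implicit}\\
s_2=\frac{\mu}{1/2+\phi},\qquad s_1=\frac{\mu}{1/2-\phi+s_1}>0. \nonumber
\end{gather}
The last equation defines $s_1$ as an increasing function of $\phi$. The left side of \eqref{implicit} is therefore strictly increasing in $\phi$.

\par For $|\phi|\le1/4$, one has $s_1\le4\mu$ and $|s_1-\mu/(1/2-\phi)|\le64\mu^2$. Since $\varepsilon^4=8\mu$, the left side of \eqref{implicit} equals
\begin{equation}
\rho^4\phi+\frac{4\varepsilon^4\phi^3}{1-4\phi^2}+\omega,\qquad|\omega|\le\varepsilon^8 . \label{expand}
\end{equation}
Suppose that $\norm{Z}\le10^{-3}$. Then $|\phi_0|\le38\rho\norm{Z}\le\min\{\rho,1/8\}$. Evaluating \eqref{expand} at $\phi=\pm1/4$ shows that the root of \eqref{implicit} lies between these values. The cubic term has the sign of $\phi$, so $|\phi|\le|\phi_0|+\varepsilon^4\le2\rho$. Substitution in \eqref{expand} gives
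\begin{equation}
\phi-\phi_0=O(\varepsilon^4/\rho). \label{close}
\end{equation}
Thus $Z$ solves the linear system of Step 1 with a forcing term of size $\tau^2|\phi-\phi_0|/\rho^4=O(\varepsilon^4/\rho^3)$. Its integral over $[-1,1]$ is $O(\varepsilon^2)$.

\par Parametrize the initial state by $x_1(0)=\re\zeta$ and $x_2(0)=-\re(r\zeta)$. This is a real linear bijection from $\mathbb C$ to $\Real^2$. The function
\begin{equation*}
\xi_{lin}(\tau)=\re\big(\zeta\varepsilon^rX(-\tau/\varepsilon)\big)
\end{equation*}
solves \eqref{linear} and has these initial values up to $O(\varepsilon^4)$. By Step 1, there is $\zeta_0>0$ such that $\norm{Z_{lin}}\le10^{-3}/2$ whenever $|\zeta|<\zeta_0$. Variation of constants gives
\begin{equation}
Z=Z_{lin}+O(\varepsilon^2) \label{compare}
\end{equation}
as long as $\norm{Z}\le10^{-3}$. For small $\varepsilon$, this level is never reached, so \eqref{close} and \eqref{compare} hold on all of $[-1,1]$.

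\par \emph{Step 3: The cost.} Define
\begin{equation*}
\zeta_c=\Gamma_1\zeta+\overline{\Gamma_2\zeta}\,e^{\ii\ln(c/4)} .
\end{equation*}
For fixed $\tau<0$, \eqref{compare} gives $\xi=\re(\zeta|\tau|^r)+o(1)$. For fixed $\tau>0$, it combines with \eqref{connect} and $\varepsilon^{r-\bar r}=e^{-\ii\ln(c/4)}$ to give $\xi=\re(\zeta_c\tau^r)+o(1)$. The corresponding relations hold for $\dot\xi$.

\par The running cost is $\tau^4(1/2+\phi)^2+(1+s_1)^2$, with $|\phi|\le1/4$ and $s_1\le4\mu$. By \eqref{close} and dominated convergence,
\begin{equation*}
J_c(2)=2+I(\zeta)+I(\zeta_c)+o(1),
\end{equation*}
where
\begin{align*}
I(\zeta)&=\int_0^1\tau^4\Big(\frac12+\re\big((9r-29)\zeta\tau^{r-4}\big)\Big)^2d\tau\\
&=\frac1{20}+\re\Big(\frac{16+18\ii}{6+2\ii}\,\zeta\Big)+O(|\zeta|^2).
\end{align*}
By \eqref{reflect}, $\zeta_c$ runs around a circle of radius at least $|\zeta|$, with period $2\pi$ in $\ln c$. The oscillation of $I(\zeta_c)$ is therefore at least $7|\zeta|-O(|\zeta|^2)$. After decreasing $\zeta_0$, this is positive for $0<|\zeta|<\zeta_0$. The first two coordinates of $x_c(2)$ are $\re\zeta_c+o(1)$ and $\re(r\zeta_c)+o(1)$, so $x_c(2)$ has no limit. The theorem holds on the open set $\{0<|\zeta|<\zeta_0,\ x_3(0)>0\}$.

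\subsection{Proof of Theorem \ref{thm_robust}}
\par \emph{Proof.} Consider data that are $C^3$-close to those of \eqref{ex3} on the closed unit ball around $x^\circ$. Write $u_{ref}=[\nu_1,\nu_2]^\Tran$, where $\nu_2$ is close to $1$. The coefficient of $u_2$ in the CBF constraint is close to $-1$. That constraint can thus be written as
\begin{equation*}
u_2\le\beta(x)+\delta(x)(u_1-\nu_1(x)),
\end{equation*}
with $(\beta,\delta)$ close to $(x_3,x_1)$ in $C^2$. Define
\begin{equation*}
\psi_1=\beta,\quad\psi_2=-\beta-\delta^2\nu_2,\quad\theta=\frac{\nu_2-\beta}{1+\delta^2},
\end{equation*}
and $u^{(1)}=[\nu_1,0]^\Tran$, $u^{(2)}=[\nu_1+\delta\theta,\ \nu_2-\theta]^\Tran$. Where $\psi_j\ge0$, the input $u^{(j)}$ is the projection of $u_{ref}$ onto one constraint and satisfies the other. Hence $u^*=u^{(j)}$ there. Let $F_j=f+gu^{(j)}$.

\par For the unperturbed data,
\begin{equation*}
L_{F_1}\psi_1=x_2,\quad L_{F_2}\psi_2=\frac{4x_1(1-x_3)}{1+x_1^2}-x_2-2x_1 .
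\end{equation*}
Thus $L_{F_j}^2\psi_j(x^\circ)=1$ for $j=1,2$. Choose a ball $\mathcal B$ around $x^\circ$ on which $h>0$ and $L_{F_j}^2\psi_j\ge1/2$ for all sufficiently close data. Choose $T>0$ so that, for such data, the trajectories of $F_j$ starting near $x^\circ$ stay in $\mathcal B$ for time $2T$.

\par At $x_4=1$, the map $(x_1,x_2,x_3)\mapsto(\delta,L_{F_1}\beta,\beta)$ is $C^1$-close to the identity. It therefore vanishes at a state $\hat x$, which tends to $x^\circ$ as the perturbation tends to zero. At $\hat x$, one has $F_1=F_2$ and $\nabla\psi_2=-\nabla\psi_1$. Hence $\psi_j=L_{F_j}\psi_j=0$ there for both $j$.

\par Let $y_j$ be the trajectory of $F_j$ from $\hat x$. Then $\psi_j(y_j(t))\ge t^2/4$ on $[0,2T]$, so both $y_j$ solve the exact loop. For $t>0$, they lie in open regions where the exact vector field is smooth. The exact solution from $y_j(s)$, $0<s\le T$, is therefore unique on $[0,T]$. As $s\downarrow0$, its cost tends to the cost $J_j$ of $y_j$ on $[0,T]$.

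\par For the unperturbed data, the running cost is $1$ along $y_1$. Along $y_2$, it is $(1-\beta)^2/(1+\delta^2)\ge1+\delta^2=1+t^2$. Hence $J_2-J_1\ge T^3/3$. By continuous dependence of $\hat x$ and $y_j$ on the data, $J_2-J_1\ge T^3/4$ for all sufficiently close data.

\par The costs of the given controller from $y_1(s)$ and $y_2(s)$ have a common limit as $s\downarrow0$. This limit differs from $J_1$ or $J_2$ by at least $T^3/8$. For that index $j$ and small $s$, the initial state $y_j(s)$ has the required properties.

\end{document}
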